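# The Perceptron Mistake Bound for Nonlinear Margin Classifiers, with Don't-Know Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with "I don't know" predictions when the labels depend in an arbitrary way on unknown linear features. The examples lie in the unit ball, and we assume only that some linear map of Frobenius norm at most 1 puts oppositely labeled examples at distance at least $2\gamma$. Without don't-know predictions, this class needs $2^{\Omega(1/\gamma^2)}$ mistakes. We give a simple algorithm that makes at most $1/\gamma^2$ mistakes, the Perceptron's bound, and $2^{O(1/\gamma^2)}$ don't-know predictions in any dimension. The least number of mistakes that allows a dimension-free number of don't-know predictions is exactly $\lfloor 1/(4\gamma^2)\rfloor$, the same as for affine separators. If the mapped examples form $N$ clusters of diameter $\gamma$, with $\gamma$ and $N$ known, an inefficient algorithm makes $O(1/\gamma^2)$ mistakes and $O(N^{1.01}/\gamma^2)$ don't-know predictions. Finally, for examples in the $\ell_1$ ball of $\mathbb R^d$ and maps whose columns have norm at most 1, we obtain $d/2$ mistakes and $d^{O(1/\gamma^2)}$ don't-know predictions, in polynomial time for constant $\gamma$.

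## 1 Introduction

The Mistake-bound model [Lit88] charges an online learner for each wrong prediction. The KWIK model [LLW08] forbids wrong predictions and charges instead for each "I don't know" ($\perp$). Sayedi, Zadimoghaddam and Blum [SZB10] combined the two, in the hope that $\perp$s could replace a large share of the mistakes. They learned any finite class $H$ with $k$ mistakes and $(k+1)|H|^{1/(k+1)}$ answers of $\perp$, and gave efficient algorithms for disjunctions and for linear separators with a margin. Zhang and Chaudhuri [ZC16] later described the optimal trade-off of a general class by a game-tree dimension. For disjunctions the gain turned out to be small: polynomially many $\perp$s save only a logarithmic factor in mistakes [DZ13].

We show that the gain is exponential once we go beyond linear separators. Consider classifiers $x\mapsto g(Wx)$, in which both the matrix $W$ and the nonlinear function $g$ are unknown. Neural networks and multi-index models have this form. Under a bound on the Frobenius norm of $W$ and on the Lipschitz constant of $g$, Magen and Shamir [MS23] showed that the sample complexity at accuracy $\gamma$ is $2^{\tilde\Theta(1/\gamma^2)}$. For sign networks that depend on $r$ directions and have margin $\gamma$ in the first layer, Daniely, Mehalel and Mossel [DMM25] proved a mistake bound of $(1/\gamma)^{O(r)}$. Exponential bounds of this kind are unavoidable, but they mix two different costs. We find that only $W$ has to be paid for in mistakes, while $g$ can be paid for in $\perp$s.

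In Section 2 we show that Novikoff's bound of $1/\gamma^2$ mistakes for the Perceptron [Nov62] holds for every $g$, at the price of $2^{O(1/\gamma^2)}$ answers of $\perp$. The order of the first bound and the exponent of the second are optimal. We also determine the exact number of mistakes that are needed if the number of $\perp$s is to be independent of the dimension. Nonlinearity does not increase this number at all.

In Section 3 we reduce the number of $\perp$s to nearly what a learner would need if it were told $W$. If the mapped examples form $N$ clusters, then $O(1/(\alpha\gamma^2))$ mistakes and $O(N^{1+\alpha}\log(2N)/\gamma^2)$ answers of $\perp$ suffice, for any $0<\alpha\le1$. This algorithm is inefficient and must be given $\gamma$ and $N$. For functions of $r$ unknown directions, it lowers the number of mistakes from exponential in $r$ to $O(r/\gamma^2)$.

In Section 4 we turn to examples in the $\ell_1$ ball. For constant margin, a linear number of mistakes is possible in polynomial time and with polynomially many $\perp$s. For margins up to $1/8$ we determine the trade-off for every mistake budget below the dimension, up to a constant factor in the exponent. Under a standard cryptographic assumption, polynomial-time learners that never say $\perp$ need an arbitrarily large polynomial number of mistakes, even when the number of features is constant.

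Our algorithms predict from stored neighbors, as in [Har68, KKL03], while learning the metric. Online metric learning from labeled pairs goes back to [SSN04]. The log-determinant potential and its rank-one updates come from [DKJ+07, JKDG08]; see also [Chr14]. Kuzborskij and Cesa-Bianchi [KC17] learn a metric during nonparametric regression on i.i.d. data, and their regret grows with the horizon. None of these works bounds mistakes separately from $\perp$s under an unknown metric.

### 1.1 Model

In each round an adversary presents $x\in\mathbb R^d$, the learner answers $+$, $-$ or $\perp$, and the label $y\in\{+,-\}$ is revealed. We write $M$ for the number of mistakes and $I$ for the number of $\perp$s. Learners are deterministic, $0<\gamma\le1$, and $\|\cdot\|$ is the Euclidean norm.

A matrix $W$ with $d$ columns, and any number of rows, *separates a sequence with margin $\gamma$* if
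$$\|Wx-Wx'\|\ge2\gamma\quad\text{whenever } x \text{ and } x' \text{ have different labels.}$$
A *$\gamma$-sequence* is a sequence in the unit ball that is separated with margin $\gamma$ by some $W$ with $\|W\|_F\le1$. It is a *$(\gamma,N)$-sequence* if, for some such $W$, the examples can be split into at most $N$ *clusters*, each of whose images has diameter at most $\gamma$. Throughout, $G=W^TW$, so that $\operatorname{tr}G=\|W\|_F^2$.

Linear separators with margin $\gamma$ are a special case, in which $W$ has one row. More generally, the sequence is a $\gamma$-sequence whenever $\|W\|_F\le 1$ and $y\,g(Wx)\ge\gamma$ on all examples for a 1-Lipschitz function $g$. This covers ReLU networks of any width and depth whose first layer has Frobenius norm at most 1 and whose other layers have spectral norm at most 1.

### 1.2 The Limits of the Two Pure Models

Our lower bounds use the *contrary adversary*, which labels an example $+$ if the learner answers $-$, and labels it $-$ otherwise. Against this adversary every round counts toward $M+I$, and every positive example is a mistake.

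**Example 1** *Let $r=\lfloor1/(16\gamma^2)\rfloor\ge1$ and $d\ge r$. By a volume argument, the unit ball of $\mathbb R^r$ contains $2^r$ points at pairwise distance at least $1/2$. Let $W$ be the projection onto $\mathbb R^r$, divided by $\sqrt r$. It keeps these points $2\gamma$ apart, so every labeling of them is a $\gamma$-sequence. Hence, for every $N\le2^r$, the contrary adversary forces $M+I\ge N$ on a $(\gamma,N)$-sequence. This holds even if the learner knows $W$.*

**Example 2** *Let $K=\lfloor1/(4\gamma^2)\rfloor\ge1$, and let the contrary adversary present the basis vectors $e_1,\dots,e_d$. As long as at most $K$ of them are positive, the vector $w=2\gamma\sum_{e_i\text{ positive}}e_i$ has norm at most 1, and $w\cdot x-\gamma$ is an affine separator with margin $\gamma$. A learner that guarantees $M<K$ therefore never receives a $K$-th positive example. It is forced to have $M+I\ge d$ on a $(\gamma,2)$-sequence.*

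Thus the class needs exponentially many mistakes in the Mistake-bound model, and it has no dimension-free bound in the KWIK model.

## 2 The Perceptron Bound with "I don't know" Predictions

We use three standard facts. We write $\mathrm{Id}$ for the identity matrix.

**Lemma 1** *Let $A$ and $\Sigma$ be positive definite $d\times d$ matrices.*

*(a) If $1+\theta u^TA^{-1}u>0$, then $A+\theta uu^T$ is positive definite, and its determinant is $(1+\theta u^TA^{-1}u)\det A$.*

*(b) If $R$ is positive semidefinite, then $\det(A+R)\ge(1+\operatorname{tr}(RA^{-1}))\det A$.*

*(c) The quantity $\Delta(A,\Sigma)=\operatorname{tr}(A\Sigma)-\ln\det(A\Sigma)-d$ is nonnegative.*

**Proof:** For (a) and (b), multiply on both sides by $A^{-1/2}$ and look at the eigenvalues. For (c), apply $\lambda-\ln\lambda-1\ge0$ to each eigenvalue of $A^{1/2}\Sigma A^{1/2}$. $\square$

The learner measures a difference $u$ by $u^TA^{-1}u$, and stretches this metric whenever a neighbor misleads it.

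**Algorithm 1** *Nearest Neighbor with a Stretched Metric*

*Start with $A=\mathrm{Id}$ and an empty memory. When $x$ arrives, look for a stored example $x'$ such that $u=x-x'$ satisfies $u^TA^{-1}u\le3$. If there is none, answer $\perp$ and store $x$ with its label. Otherwise, answer the label of $x'$. If this answer is wrong, replace $A$ by $A-uu^T/4$ and empty the memory.*

The algorithm has no parameters. Its time per round is polynomial in $d$ and in the size of the history.

**Theorem 2** *On every $\gamma$-sequence, in any dimension, Algorithm 1 has $M\le1/\gamma^2$ and $I\le4\cdot16^M$.*

**Proof:** By Lemma 1(a), each update keeps $A$ positive definite and multiplies its determinant by at least $1/4$. Hence $\operatorname{tr}(AG)$ is always nonnegative. It starts at $\operatorname{tr}G\le1$, and each mistake lowers it by $\|Wu\|^2/4\ge\gamma^2$. This gives $M\le1/\gamma^2$.

Next we bound the size of the memory after $m$ mistakes. The matrix $\mathrm{Id}-A$ is positive semidefinite and has rank at most $m$. The same is therefore true of $Q=A^{-1}-\mathrm{Id}$, and $\det(\mathrm{Id}+Q)\le4^m$. The difference $u$ of any two stored examples satisfies
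$$\|u\|^2+\|Q^{1/2}u\|^2>3.\tag{1}$$

Let $D$ be the unit ball of the range of $Q$, and let $E=(\mathrm{Id}+Q)^{1/2}D$. This ellipsoid contains $D$ and the image $Q^{1/2}x$ of every stored example. Its volume is at most $2^m$ times that of $D$.

Put $\rho=1/\sqrt{12}$, and choose a maximal set of images at pairwise distance greater than $\rho$. Within the range of $Q$, the balls of radius $\rho/2$ around them are disjoint and lie in $(1+\rho/2)E$. So their number is at most $2^m(1+2/\rho)^m\le16^m$.

Assign each stored example to a chosen image within distance $\rho$ of its own image. Two examples in the same group have $\|Q^{1/2}u\|^2\le1/3$, so $\|u\|^2>8/3$ by (1). Any four points of the unit ball satisfy $\sum_{i<j}\|x_i-x_j\|^2\le16$, so a group has at most three members. Every $\perp$ stores an example, and hence $I\le\sum_{m=0}^M3\cdot16^m\le4\cdot16^M$. $\square$

The proof gives two extensions. First, different mistakes involve disjoint pairs of examples. So if a sequence in the unit ball becomes a $\gamma$-sequence after $j$ examples are deleted, then $M\le1/\gamma^2+j$, and still $I\le4\cdot16^M$. Second, the theorem holds for real labels $g(Wx)$ with $g$ 1-Lipschitz and $\|W\|_F\le 1$, if an error of at least $2\gamma$ is counted as a mistake.

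### 2.1 The Least Possible Number of Mistakes

Theorem 2 is within a factor of about 4 of the lower bound in Example 2. We close the gap by comparing $x$ with the mean of many stored examples rather than with one of them.

Let $K=\lfloor1/(4\gamma^2)\rfloor$. Choose $0<\eta<\gamma$ so small that $(1+\eta)^2/(2\gamma-2\eta)^2<K+1$, and put $p=\lceil6/\eta^2\rceil$.

**Algorithm 2** *Learning with at most $K$ Mistakes*

*Keep a subspace $S$, initially $\{0\}$, and let $\Pi$ be the orthogonal projection onto it. When $x$ arrives, look for $p$ stored examples $x_1,\dots,x_p$ with a common label whose mean $c$ satisfies*
$$\|\Pi(x-c)\|\le\eta,\qquad\|x-c\|\le1+\eta,\qquad\frac1p\sum_{j=1}^p(x_j-c)(x_j-c)^T\preceq\eta^2\,\mathrm{Id}.\tag{2}$$
*If there are none, answer $\perp$ and store $x$. Otherwise, answer their label. If this answer is wrong, enlarge $S$ by the vector $u=(\mathrm{Id}-\Pi)(x-c)$ and empty the memory.*

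**Theorem 3** *On $\gamma$-sequences, Algorithm 2 has $M\le\lfloor1/(4\gamma^2)\rfloor$, and $I$ is bounded by a function of $\gamma$ alone. No learner with a smaller mistake bound has a bound on $I$ that is independent of $d$, even for affine separators.*

**Proof:** The second statement is Example 2.

Consider a mistake. By the last condition in (2), the average of $\|W(x_j-c)\|^2$ is at most $\eta^2\operatorname{tr}G\le\eta^2$. So $\|W(x_j-c)\|\le\eta$ for some $j$, and $\|W(x-c)\|\ge2\gamma-\eta$. The other two conditions give $\|Wu\|\ge2\gamma-2\eta$ and $\|u\|\le1+\eta$. The vectors $u$ from different mistakes are orthogonal, so
$$1\ge\|W\|_F^2\ge\sum_u\frac{\|Wu\|^2}{\|u\|^2}\ge M\,\frac{(2\gamma-2\eta)^2}{(1+\eta)^2}.$$
Hence $M\le K$, and in particular $\dim S\le K$.

It remains to bound the size of the memory. Partition the unit ball of $S$ into cells of diameter at most $\eta$, whose number is bounded in terms of $\gamma$. The *type* of a stored example $x$ consists of its label, the cell of $\Pi x$, and $\|x\|^2$ rounded down to a multiple of $1/p$. The *color* of a pair is its inner product, rounded in the same way.

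Suppose the memory exceeds a suitable function of $\gamma$. By Ramsey's theorem it then contains $p+1$ examples of one type, all of whose pairs have one color. Call them $x_1,\dots,x_p,x$ in order of arrival. Let $b$ be their rounded squared norm and $a$ their rounded inner product. We check that they satisfy (2), which contradicts the fact that $x$ was stored.

The first condition holds because all the projections lie in one cell.

For the second, note that $x\cdot c\ge a$ and $\|c\|^2\le\frac1p+\frac{p-1}p(a+\frac1p)\le a+\frac3p$. Therefore
$$\|x-c\|^2\le1-2\left(\|c\|^2-\tfrac3p\right)+\|c\|^2\le1+\tfrac6p\le(1+\eta)^2.$$

For the third, the Gram matrix of $x_1,\dots,x_p$ is $(b-a)\mathrm{Id}+aJ+Z$, where $J$ is the all-ones matrix and the entries of $Z$ lie in $[0,1/p]$. Centering the points removes the term $aJ$. So the Gram matrix of the vectors $x_j-c$ has spectral norm at most $|b-a|+1\le3$. The matrix in (2) then has spectral norm at most $3/p\le\eta^2$. $\square$

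## 3 Paying Only for the Clusters

A learner that is told $W$ can handle a $(\gamma,N)$-sequence with no mistakes and $N$ answers of $\perp$. It simply abstains when no stored image is within distance $\gamma$. Algorithm 1 may abstain far more often, because it never learns that two examples are close. The labels do not reveal this directly. However, among any $N+1$ examples some two lie in one cluster, and we can afford to try every pair.

### 3.1 A Reduction to Learning Pairs

This subsection uses no geometry. A *pair learner* is a deterministic procedure that calls each pair $(x,x')$ either *near* or *far*. Its state changes only when it is *corrected*, that is, when it is told to have given the opposite answer on some pair.

Fix a labeled sequence whose examples are split into at most $N$ clusters. A correction is *truthful* if it declares near a pair from one cluster, or declares far a pair with different labels. The pair learner has *bound $L$* if, from its initial state, it cannot receive more than $L$ truthful corrections in succession.

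We run many copies of the pair learner, branching in the manner of [AL99]. We combine them by the lopsided vote of [SZB10], with a parameter $B>2$.

**Algorithm 3** *Voting over Pair Learners*

*Each copy has a state of the pair learner, a memory and a weight. Start with one copy, with empty memory and weight 1. When $x$ arrives, a copy votes for the label of the first stored $x'$ for which it calls $(x,x')$ near. If there is none, it votes $\perp$. Answer a label if it receives at least a $1-1/B$ fraction of the total weight, and answer $\perp$ otherwise.*

*Once the label is revealed, a copy that voted for it is left unchanged. A copy that voted for the wrong label is corrected to "far" on $(x,x')$, its memory is emptied, and its weight is divided by $B$. A copy that voted $\perp$ stores $x$, and its weight is multiplied by $N/(N+1)$.*

*A copy whose memory reaches $N+1$ examples is replaced by $\binom{N+1}2$ copies, one for each stored pair, which share its weight equally. Each of them is corrected to "near" on its pair, taken with the later example first, and starts with an empty memory.*

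The last correction is legitimate. The state has not changed since the memory was last emptied, so the copy calls every stored pair far.

**Proposition 4** *If the pair learner has bound $L$, then Algorithm 3 satisfies*
$$M\ln\frac B2+\frac I{B(N+1)}\le(L+1)\ln(4BN^2).$$

**Proof:** Every correction to "far" is truthful. When a copy splits, two of its $N+1$ examples lie in one cluster, so at least one of the new copies is corrected truthfully. Follow a line of copies that receives only truthful corrections.

This line receives at most $L$ corrections, and each one divides its weight by at most $BN^2$. In each of the at most $L+1$ periods between corrections it votes $\perp$ at most $N+1$ times. These votes multiply its weight by at least $(N/(N+1))^{N+1}\ge1/4$ per period. So the total weight never falls below $(4BN^2)^{-(L+1)}$.

The total weight never increases. On a mistake, at least a $1-1/B$ fraction of it is divided by $B$, so the total is multiplied by at most $2/B$. On a $\perp$, more than a $1/B$ fraction did not vote for the true label. That part is multiplied by at most $N/(N+1)$, so the total is multiplied by at most $1-1/(B(N+1))$. Taking logarithms completes the proof. $\square$

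### 3.2 Unknown Linear Features

The pair learner that we need is a fixed-step version of the LogDet update of [DKJ+07, JKDG08].

**Lemma 5** *There is a pair learner, depending only on $\gamma$ and $d$, that has bound*
$$L\le22\,d\ln\left(1+\frac4{d\gamma^2}\right)\le\frac{88}{\gamma^2}$$
*on every $(\gamma,N)$-sequence.*

**Proof:** Start with $A=(\gamma^2/4+1/d)^{-1}\mathrm{Id}$, and call a pair with difference $u$ near if $u^TA^{-1}u\le3\gamma^2$. When corrected to "far", subtract $uu^T/(12\gamma^2)$ from $A$. When corrected to "near", add $uu^T/(6\gamma^2)$. By Lemma 1(a), $A$ remains positive definite whether or not the corrections are truthful.

Let $\Sigma=G+(\gamma^2/4)\mathrm{Id}$. Since $\|u\|\le2$, a pair from one cluster has $u^T\Sigma u\le2\gamma^2$. A pair with different labels has $u^T\Sigma u\ge4\gamma^2$.

Initially $\operatorname{tr}(A\Sigma)\le d$ and $\Sigma\succeq(\gamma^2/4)\mathrm{Id}$, so $\Delta(A,\Sigma)\le d\ln(1+4/(d\gamma^2))$. A truthful correction to "far" changes $\Delta$ by at most $-\frac13+\ln\frac43$. A truthful correction to "near" changes it by at most $\frac13-\ln\frac32$. Both numbers are below $-1/22$, and $\Delta$ is nonnegative. $\square$

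**Theorem 6** *Given $\gamma$, $N$ and $0<\alpha\le1$, every $(\gamma,N)$-sequence can be learned with*
$$M=O\left(\frac1{\alpha\gamma^2}\right)\qquad\text{and}\qquad I=O\left(\frac{N^{1+\alpha}\log(2N)}{\gamma^2}\right),$$
*where the constants are absolute.*

**Proof:** Use Lemma 5 in Proposition 4 with $B=4N^\alpha$. Then
$$M\le(L+1)\,\frac{4\ln2+(2+\alpha)\ln N}{\ln2+\alpha\ln N}\le\frac{4(L+1)}\alpha,$$
and $I\le4N^\alpha(N+1)(L+1)\ln(16N^3)$. $\square$

Examples 1 and 2 show that, in high dimension and for $2\le N\le2^{\lfloor1/(16\gamma^2)\rfloor}$, neither the order $1/\gamma^2$ nor the factor $N$ can be removed. The algorithm is not efficient. Even if we discard the copies that have received more than $L$ corrections, as many as $N^{2L}$ may remain.

**Corollary 7** *Suppose that the examples lie in the unit ball, and that examples with different labels have projections at least $2\gamma$ apart on some unknown subspace of dimension $r$. Given $r$ and $\gamma$, we can learn with $M=O(r/\gamma^2)$ and $I\le(5/\gamma)^{O(r)}$. Every learner has $M+I\ge(2\gamma)^{-r}$ on some such sequence. Every learner that guarantees $M<r\lfloor1/(4\gamma^2)\rfloor$ has $M+I\ge d$ on some such sequence.*

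**Proof:** Let $W$ be the projection divided by $\sqrt r$. The unit ball of $\mathbb R^r$ is covered by $N\le(5/\gamma)^r$ sets of diameter $\gamma$. So we have a $(\gamma/\sqrt r,N)$-sequence, and Theorem 6 applies with $\alpha=1$.

The first lower bound follows as in Example 1, from a set of $(2\gamma)^{-r}$ or more points of that ball at pairwise distance at least $2\gamma$. For the second, repeat Example 2, splitting the positive examples into $r$ groups of size at most $K$. Take a subspace that contains the sum of each group. $\square$

## 4 Polynomial Time and Polynomially Many $\perp$s

We now change the norms. An *embedding sequence with margin $\gamma$* has examples with $\|x\|_1\le1$, and is separated with margin $\gamma$ by a matrix whose columns have norm at most 1. For instance, each of $d$ words may have an unknown embedding, and the label of a document may be any function, with a margin, of the average embedding of its words.

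### 4.1 Learning with at most $k$ Mistakes

We first prove a general analogue of the bound $(k+1)|H|^{1/(k+1)}$. Let $\mathcal R$ be a finite family of positive semidefinite matrices whose sum is positive definite, and put
$$\mathcal G=\{G\succeq0:\operatorname{tr}(RG)\le1\text{ for all }R\in\mathcal R\}.$$
Suppose that the examples come from a set $X\subseteq\mathbb R^d$ and are separated with margin $\gamma$ by some $W$ with $W^TW\in\mathcal G$.

Let $P(\rho)$ be the largest number of points of $X$ that a single $G\in\mathcal G$ keeps at pairwise distance $\|G^{1/2}(x-x')\|\ge\rho$. As in Example 1, every learner can be forced to have $M+I\ge P(2\gamma)$.

Let $\Sigma_0$ maximize the determinant over $\mathcal G$. It is positive definite, and first-order optimality gives $\operatorname{tr}(\Sigma_0^{-1}G)\le d$ for all $G\in\mathcal G$. Fix an integer $0\le k<d$, and put $\epsilon^2=\gamma^2(k+1)/d$.

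**Algorithm 4** *Stretching and Repairing the Metric*

*Start with $A=\Sigma_0^{-1}$ and an empty memory. Predict and store examples as in Algorithm 1, with the threshold $\epsilon^2$ in place of 3. After a mistake, replace $A$ by $A-uu^T/(2\epsilon^2)$ and empty the memory. Then, as long as some $R\in\mathcal R$ has $\operatorname{tr}(RA^{-1})>4$, repair $A$ by adding $R/4$ to it.*

**Proposition 8** *Algorithm 4 makes at most $6d$ repairs, and it has*
$$M\le k\qquad\text{and}\qquad I\le(k+1)\,P\left(\frac\gamma2\sqrt{\frac{k+1}d}\right).$$

**Proof:** By Lemma 1(a), $A$ stays positive definite. The potential $\Phi=\operatorname{tr}(AG)+\Delta(A,\Sigma_0)$ is nonnegative, and initially it is at most $d$.

A mistake lowers $\operatorname{tr}(AG)$ by at least $2\gamma^2/\epsilon^2=2d/(k+1)$. It does not raise $\operatorname{tr}(A\Sigma_0)$, and it at most halves $\det A$. So $\Phi$ drops by at least $2d/(k+1)-\ln2>d/(k+1)$.

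A repair raises each of the two traces by at most $1/4$, and by Lemma 1(b) it more than doubles $\det A$. So $\Phi$ drops by more than $\ln2-1/2>1/6$. This bounds both the mistakes and the repairs.

Whenever an example arrives, $A^{-1}/4$ belongs to $\mathcal G$, and it keeps the stored examples at pairwise distance greater than $\epsilon/2$. Hence each of the at most $k+1$ periods between mistakes contains at most $P(\epsilon/2)$ answers of $\perp$. $\square$

For embedding sequences, $X$ is the $\ell_1$ ball, $\mathcal R=\{e_ie_i^T:1\le i\le d\}$ and $\Sigma_0=\mathrm{Id}$. From now on we write $t=(k+1)\gamma^2$.

**Theorem 9** *On embedding sequences with margin $\gamma$, Algorithm 4 has $M\le k$ and $I\le(k+1)\binom{2d+s}s$, where $s=\lfloor16d/t\rfloor+1$. In particular, for $d\ge2$ and $k=\lfloor d/2\rfloor$, it has $M\le d/2$ and $I\le d^{O(1/\gamma^2)}$. For constant $\gamma$, its time per round is then polynomial in $d$ and the bit length of the examples.*

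**Proof:** We bound $P(\epsilon/2)$ by Maurey's sampling argument [Pis81]. Fix $G\in\mathcal G$ and $\|x\|_1\le1$. Consider the random vector that equals $\operatorname{sign}(x_i)G^{1/2}e_i$ with probability $|x_i|$, and equals 0 with the remaining probability. It has mean $G^{1/2}x$ and norm at most 1.

Some average of $s$ samples is therefore within distance $1/\sqrt s<\epsilon/4$ of $G^{1/2}x$. There are at most $\binom{2d+s}s$ possible averages. Two points with the same average are at distance less than $\epsilon/2$, so $P(\epsilon/2)\le\binom{2d+s}s$.

For $k=\lfloor d/2\rfloor$ we have $s\le32/\gamma^2+1$. Finally, $A$ is the identity plus at most $7d$ explicit rank-one terms, so it can be inverted exactly in polynomial time. $\square$

### 4.2 The Trade-off Is Tight

Define
$$\psi(t)=\frac{\ln(1+t)}t+\ln\left(1+\frac1t\right).$$

**Theorem 10** *Let $d\ge64$, $\gamma\le1/8$ and $0\le k<d$. Among learners that guarantee $M\le k$ on embedding sequences with margin $\gamma$, the least worst-case value of $M+I$ is $\exp(\Theta(d\,\psi(t)))$, with absolute constants. Algorithm 4 attains this bound.*

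**Proof:** In Theorem 9 we have $s\le17d/t$, so
$$\ln\binom{2d+s}s\le s\ln\left(1+\frac{2d}s\right)+2d\ln\left(1+\frac s{2d}\right)\le17\,d\,\psi(t).$$
Also $d\,\psi(t)\ge\ln(1+d)\ge\ln(k+1)$, because $t\le d$. This proves the upper bound.

For the lower bound we use the contrary adversary. Each positive example $x$ contributes one row $w$ to $W$, with $w\cdot(x-x')\ge2\gamma$ for every other example $x'$. We ensure that the columns have norm at most 1 as long as there are at most $k+1$ positive examples. The learner then never receives a $(k+1)$-st positive example, and $M+I$ is the number of examples that the adversary can present.

Suppose first that $t\ge1/512$. Put $\tau=\max(t,1)$, $j=\lfloor d/(64\tau)\rfloor\ge1$ and $q=\lfloor1/(16\gamma^2)\rfloor\ge1/(32\gamma^2)$. The examples are vectors $\mathbf 1_S/j$, where $S$ is a set of $j$ coordinates. Call a coordinate *full* if it lies in $q$ positive examples. At most $kj/q\le d/2$ coordinates are full.

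The adversary presents a set $S$ that has no full coordinate and meets each earlier set in at most $j/2$ places. A random $j$-set of coordinates that are not full meets a given set in more than $j/2$ places with probability at most $2^j(2j/d)^{j/2}\le(8\tau)^{-j/2}$. So the adversary can present at least $(8\tau)^{j/2}$ examples.

The rows $w=4\gamma\mathbf 1_S$ give the required gap, and each column has squared norm at most $16\gamma^2q\le1$. Hence $\ln(M+I)\ge d\ln(8\tau)/(256\tau)=\Omega(d\,\psi(t))$.

Now suppose that $t<1/512$. Put $m=\lfloor d/2\rfloor$ and $q=\lfloor(2t)^{-1/4}\rfloor\ge4$. A greedy choice gives at least $q^m/(2^mq^{m/4})\ge q^{m/4}$ words in $\mathbb Z_q^m$ at pairwise Hamming distance at least $m/4$.

For a word $a$, let $v_a\in\mathbb R^{2m}$ consist of the pairs $(\cos(2\pi a_i/q),\sin(2\pi a_i/q))$. Use the example $x_a=v_a/(\sqrt2\,m)$ and the row $w_a=v_a/\sqrt{k+1}$. Then $\|x_a\|_1\le1$, and any $k+1$ rows give columns of norm at most 1. Since $1-\cos(2\pi/q)\ge8/q^2$, distinct words $a$ and $b$ satisfy
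$$w_a\cdot(x_a-x_b)\ge\frac{\sqrt2}{q^2\sqrt{k+1}}\ge2\gamma.$$
Hence $\ln(M+I)\ge(m/4)\ln q=\Omega(d\,\psi(t))$. $\square$

### 4.3 Efficient Learners Need the $\perp$s

Suppose now that $\gamma$ and the number $r$ of rows of $W$ are both constants. Then $O(d)$ mistakes suffice without any $\perp$, given exponential time. To see this, round each column of $W$ to a fixed $\gamma/4$-net of the unit ball of $\mathbb R^r$, and partition that ball into $O(1)$ cells of diameter $\gamma$. Examples with different labels still fall in different cells. So the majority vote algorithm can be run on a class of size $2^{O(d)}$.

We show that a polynomial-time learner cannot do the same. We use the following assumption on Goldreich's generator [Gol00], which Daniely and Vardi [DV21] used, with similar encodings, to prove hardness of learning.

**Assumption** *For every integer $c\ge2$ there are a constant $r$ and a predicate $F:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $z\in\{0,1\}^m$ uniformly, and draw $m^c$ independent uniform tuples $(i_1,\dots,i_r)$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $F(z_{i_1},\dots,z_{i_r})$ from independent uniform bits with advantage above $1/3$ for all large $m$.*

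**Proposition 11** *Under this assumption, for every integer $c\ge1$ there are constants $r$ and $\gamma\le 1/8$ for which the following holds. No polynomial-time learner guarantees $M+I\le d^c$, for all large $d$, on the embedding sequences with margin $\gamma$ whose matrix has $r$ rows.*

**Proof:** Take $r$ and $F$ from the assumption with exponent $c+1$, and put $\gamma=1/\max(r,8)$ and $d=rm$. Index the coordinates by pairs $(j,i)$ with $j\le r$ and $i\le m$. Encode a tuple as $x=\frac1r\sum_je_{(j,i_j)}$, and use its bit as the label. Run the learner, within its time bound, on the $m^{c+1}$ examples.

If the bits come from $z$, let column $(j,i)$ of $W$ be $(-1)^{z_i}e_j$. Two tuples with different labels read different bits of $z$ in some position, so their images are at least $2/r$ apart. The guarantee would then give $M+I\le d^c$.

If the bits are uniform, each round counts toward $M+I$ with conditional probability at least $1/2$. So $M+I\ge m^{c+1}/4>d^c$ with probability tending to 1. Comparing $M+I$ with $d^c$ distinguishes the two cases. $\square$

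On this class, then, an efficient learner without $\perp$s needs more than $d^c$ mistakes. A learner without mistakes needs $2^{\Omega(d)}$ answers of $\perp$, because the lower bound of Theorem 10 uses a single row when $k=0$. Algorithm 4 makes $d/2$ mistakes and says $\perp$ polynomially often, in polynomial time.

## 5 Conclusion

For margin classifiers built on unknown linear features, don't-know predictions separate the cost of the features from the cost of the nonlinearity. In the Euclidean setting the features cost as many mistakes as a single affine separator does, and the rest can be paid in $\perp$s. For averaged embeddings with constant margin, the same idea gives a polynomial-time learner with a linear number of mistakes.

Two questions remain open. We do not know whether the factor $N^\alpha$ in Theorem 6 can be removed while keeping $O(1/\gamma^2)$ mistakes. We also do not know whether its bounds can be achieved without knowing $N$.
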